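# Viral Marketing with Product Cross-sell: A 0.87 Guarantee for the Cross-sell Revenue in the Live-Edge Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Budgeted influence maximization with cross-sell of products* (B-IMCP), introduced by Narayanam and Nanavati [1], asks for seeds of bounded total cost that maximize the revenue from a family of first products and from second products cross-sold with them. Their main theorem gives a greedy guarantee below $1/2$ for a two-stage live-edge objective. General results on budgeted coverage give $1-1/e-\varepsilon$. We prove three results. (i) For the same objective and every fixed $\varepsilon>0$, a randomized polynomial-time algorithm earns at least $1-1/e-\varepsilon$ times the first-product revenue plus $0.870$ times the cross-sell revenue of any feasible solution. It therefore beats $1-1/e$ by a constant whenever cross-sell provides a constant share of the optimum. (ii) The same holds if every seed for a second product must also be a seed for the corresponding first product. (iii) Suppose that revenue is instead defined by the threshold dynamics of [1], with independent thresholds and with ownership of the first product required. Then the guarantee of [1] fails. If the ratio of second to first benefits is at most $\rho$, the ratio $(1-1/e-\varepsilon)/(1+\rho)$ is attainable, while $1/(1+\rho)+\varepsilon$ is NP-hard.

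**Keywords** Social networks, influence maximization, cross-sell, budget constraint, linear programming, dependent rounding, hardness of approximation.

## 1 Introduction

A viral marketing campaign gives a product to a few members of a social network and relies on them to influence the rest. Choosing these seeds well is the influence maximization problem [2]. The B-IMCP problem [1] adds costs and benefits for each product, a common budget $B$, and cross-sell from each first product to a second one.

Let $c_m$ and $c_M$ be the smallest and largest costs of a seed. Theorem 1 of [1] states that a greedy algorithm has approximation ratio
$$\frac{Bc_m}{B(c_M+c_m)+c_Mc_m}. \tag{1}$$
This is always below $1/2$, and it is about $0.328$ for the parameters used in the experiments of [1]. The objective analyzed there is a weighted coverage function. Sampling and the algorithms of [3, 4] therefore already improve (1) to $1-1/e-\varepsilon$. This is the best published ratio that we know for the problem, and it makes no use of cross-sell.

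We show that cross-sell has structure that permits a larger factor. Our contributions are as follows.

**(A) Modeling Aspects:** The diffusion is described in two ways in [1]. One description uses thresholds. The other is a two-stage live-edge formula, on which the proofs of submodularity and of (1) rest. The two are not equivalent, so we call them the *threshold version* and the *live-edge version* and treat both.

**(B) Algorithmic Aspects:** Put
$$\kappa=\frac{1}{1+2e^{2\pi/(3\sqrt3)}},\qquad \beta=1-\kappa=0.8701\ldots$$
In the live-edge version, let $R_1(X)$ and $R_2(X)$ be the first-product revenue and the cross-sell revenue of a solution $X$. For every fixed $\varepsilon>0$, we find in randomized polynomial time a feasible solution with revenue at least
$$(1-1/e-\varepsilon)R_1(X)+(\beta-\varepsilon)R_2(X)$$
for every feasible $X$ (Theorem 1). The network, costs, benefits and number of products are arbitrary. If cross-sell supplies a fraction $s$ of the optimal revenue, the ratio is at least $1-1/e+0.238s-\varepsilon$. For $s=0$ we obtain no improvement over [3, 4]. The guarantee also holds when second products may be seeded only together with their first products (Theorem 2).

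**(C) Hardness Aspects:** In the threshold version, the greedy algorithm violates (1). No constant ratio independent of the benefits is possible there unless P = NP. We determine the best ratio as a function of the benefits, up to the factor $1-1/e$ (Theorem 3).

### 1.1 Novelty of This Paper

The main new idea is to round a linear program along a simulated cascade of the *first* product. A path that carries the first product with probability $w$ carries the second with probability $w^2$. Two candidate seeds that are close enough to compete for the same cross-sales are therefore likely to be joined in the simulated cascade, and we round such candidates jointly. A one-dimensional variational inequality bounds the remaining loss and yields the constant $\beta$.

## 2 Relevant Work

We group the closest work by topic and then list the tools that we borrow.

*Influence Maximization with a Single Product:* Kempe, Kleinberg and Tardos [2] proved the ratio $1-1/e-\varepsilon$. Faster algorithms with this ratio appear in [5–7]. On undirected graphs, Khanna and Lucier [8] showed that greedy beats $1-1/e$ by a constant under independent cascades. Schoenebeck, Tao and Yu [9] showed that it does not under linear thresholds. The linear threshold problem is APX-hard even on acyclic graphs [10].

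*Budgets and Multiple Products:* Khuller, Moss and Naor [3] obtained $1-1/e$ for budgeted coverage, and Sviridenko [4] extended this to monotone submodular functions. Budgeted influence problems are studied in [11, 12]. Sviridenko, Vondrák and Ward [13] obtain different factors for two parts of an objective when one part is linear, and so beat $1-1/e$ for curvature bounded away from one. The cross-sell spread is not linear and can have curvature one.

*Complementary Products:* Lu, Chen and Lakshmanan [14] showed that complementarity can destroy submodularity in a cascade model. Strong hardness results for other nonsubmodular diffusions appear in [2, 15]. Our reduction in Section 5 follows their strategy of amplifying a small gap. Both of our hardness proofs start from the vertex cover reduction of [2].

*Tools:* Pruning paths of small weight is used by Goyal, Lu and Lakshmanan [16]. We thin the candidate seeds with a theorem of Chvátal and Lovász [17], and our linear program uses the local distributions of Sherali and Adams [18]. Paying for a small separator goes back to Lipton and Tarjan [19] and was applied to coverage in [20]. The estimate for the first product in Section 4.2 is the standard one for rounding coverage programs; see [21].

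## 3 The Model for the B-IMCP Problem

### 3.1 The LT-CP Model in Live-Edge Form

The diffusion model of [1] is called the linear threshold model for cross-sell of products (LT-CP). Let $G=(V,E)$ be a directed graph with $n$ nodes and positive rational arc weights satisfying $\sum_u w_{uv}\le1$ for each $v$. Two random subgraphs are drawn.

- In $G'$, each node $v$ independently chooses at most one *parent*, choosing $u$ with probability $w_{uv}$. Only the arc from the parent is kept.
- In $G''$, each arc $(u,v)$ of $G'$ is retained independently with probability $w_{uv}$.

Thus nodes also choose parents independently in $G''$, with probabilities $w_{uv}^2$.

Let $\Gamma(S)$ be the expected number of nodes reachable from $S$ in $G'$. This is the linear threshold spread [2]. Let $\Delta(T)$ be the expected number of nodes reachable from $T$ in $G''$. This is the cross-sell spread of equations (2)–(3) in [1]. On nonempty sets both spreads lie in $[1,n]$, so polynomially many simulations estimate them within a factor $1\pm\varepsilon$ with high probability.

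### 3.2 The B-IMCP Problem

There are $t$ pairs of products. In pair $k$, the first and second products have positive seed costs $c_k^1,c_k^2$ and nonnegative benefits $b_k^1,b_k^2$, all rational. A solution $X=(S_1^k,S_2^k)_{k\le t}$ consists of a seed set for each product. It is *feasible* if
$$\sum_k\big(c_k^1|S_1^k|+c_k^2|S_2^k|\big)\le B.$$
The live-edge version asks to maximize $\sigma(X)=R_1(X)+R_2(X)$, where
$$R_1(X)=\sum_k b_k^1\,\Gamma(S_1^k),\qquad R_2(X)=\sum_k b_k^2\,\Delta(S_2^k).$$
Write $\Delta_q^*=\max_{|T|\le q}\Delta(T)$. The cross-sell part is hard to approximate even by itself.

**Proposition 1.** *Unless P = NP, maximizing $\Delta(T)$ subject to $|T|\le q$ has no polynomial-time approximation scheme.*

*Proof.* Take a cubic graph and replace each edge by two arcs of weight $1/3$. Let $|T|=q$, and let $d$ count the nodes outside $T$ that have a neighbor outside $T$. Each of these is reached in $G''$ with probability at most $\frac29+\frac19\cdot\frac13=\frac7{27}$. Every other node outside $T$ is reached with probability $1/3$. Hence
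$$\Delta(T)\le q+(n-q)/3-2d/27,$$
with equality if $d=0$.

Let $q$ be the minimum size of a vertex cover, so $q\ge n/2$. A $(1-\varepsilon)$-approximate set, padded to size $q$, has $d\le27\varepsilon q$. Adding these $d$ nodes gives a vertex cover. Trying every $q$ would give an approximation scheme for vertex cover on cubic graphs, which is APX-hard [22]. ∎

### 3.3 Properties of the Model

A *path* is a sequence $\gamma=(v_0,\dots,v_\ell)$ of distinct nodes with $(v_i,v_{i-1})\in E$ for $1\le i\le \ell$. Paths thus run against the arcs. Its weight is $w(\gamma)=\prod_{i=1}^{\ell}w_{v_iv_{i-1}}$, and $\gamma_i$ denotes its prefix $(v_0,\dots,v_i)$. We call $\gamma$ a *first-hit path* for $T$ if it meets $T$ exactly in its last node.

The *walk* from a node in $G'$ or $G''$ follows parents until there is no parent or a node would repeat. A node is reachable from $T$ exactly when its walk meets $T$. The walk from $v_0$ begins with $\gamma$ with probability $w(\gamma)$ in $G'$, and with probability $w(\gamma)^2$ in $G''$. Therefore
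$$\Delta(T)=\sum_{\gamma\text{ first-hit for }T}w(\gamma)^2. \tag{2}$$

Fix a rational $\varepsilon\in(0,1/20)$. Let $\mathcal P$ be the set of paths of weight at least $\varepsilon/n$, and let $\tilde\Delta(T)$ be the sum (2) restricted to $\mathcal P$.

**Lemma 1.** *The set $\mathcal P$ is closed under prefixes, has at most $n^3/\varepsilon$ members, and can be listed in polynomial time. Moreover, $(1-\varepsilon)\Delta\le\tilde\Delta\le\Delta$.*

*Proof.* Extending a path cannot increase its weight, so $\mathcal P$ is closed under prefixes. Paths with a given start and length describe disjoint events in $G'$, so at most $n/\varepsilon$ of them lie in $\mathcal P$. This bounds $|\mathcal P|$, and we can list $\mathcal P$ by repeated extension.

The first-hit paths for $T$ with a given start also describe disjoint events in $G'$. Those outside $\mathcal P$ thus contribute at most $\varepsilon/n$ to (2). Over all starts the loss is at most $\varepsilon$, which is at most $\varepsilon\Delta(T)$ for nonempty $T$. ∎

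**Lemma 2.** *In polynomial time one can find $N\subseteq V$ and $\pi:V\to N$ such that:*

*(a) every path between distinct nodes of $N$ has weight less than $1-\varepsilon$;*

*(b) for all $T,U\subseteq V$,*
$$\Delta(\pi(T))\ge(1-\varepsilon)^4\Delta(T),\qquad \Gamma(\pi(T)\cup U)\ge(1-\varepsilon)^2\,\Gamma(T\cup U).$$

*Proof.* Every finite loopless digraph has an independent set that each vertex reaches in at most two steps [17]. To construct it, delete a vertex $v$ and all vertices with an arc to $v$, recurse, and add $v$ unless it has an arc to the set obtained.

Apply this to the digraph with an arc from $v$ to $u\ne v$ whenever some path from $v$ to $u$ has weight at least $1-\varepsilon$. The resulting set $N$ satisfies (a). By concatenating at most two paths and erasing loops, we obtain for each $v$ a path $\gamma^v$ of weight at least $(1-\varepsilon)^2$ from $v$ to a node $\pi(v)\in N$.

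Let $T^+\supseteq T$ consist of all nodes on the paths $\gamma^v$ with $v\in T$. Expose a walk in $G''$ until it first meets $T^+$, say on $\gamma^v$. No node of $T^+$ has yet revealed its parent. The walk therefore follows the rest of $\gamma^v$ with conditional probability at least $w(\gamma^v)^2$. This gives
$$\Delta(\pi(T))\ge(1-\varepsilon)^4\Delta(T^+)\ge(1-\varepsilon)^4\Delta(T).$$
For $\Gamma$, apply the same argument in $G'$ at the first visit to $T^+\cup U$. ∎

## 4 Approximation Algorithm for the B-IMCP Problem

The main task is to approximate $\Delta_q^*$ for a given $q\ge1$. We divide the budget among the products afterwards.

Let $p=\lceil2\varepsilon^{-5}\rceil$. Our linear program has two kinds of variables.

- For each $C\subseteq N$ with $|C|\le p$, there is a probability distribution $\mu_C$ on the subsets of $C$. These distributions must be consistent: for $C'\subseteq C$, intersecting a sample of $\mu_C$ with $C'$ gives $\mu_{C'}$. Put $x_v=\mu_{\{v\}}(\{v\})$.
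- For each $\gamma\in\mathcal P$ ending in $N$, there is a variable $y_\gamma\ge0$. It represents the event that $\gamma$ is a first-hit path. For all other paths put $y_\gamma=0$.

The program maximizes $\Lambda(y)=\sum_\gamma w(\gamma)^2y_\gamma$ subject to $\sum_vx_v\le q$ and
$$\sum_{i}y_{\gamma_i}\le1,\qquad \sum_{i:\,v_i\in C}y_{\gamma_i}\le1-\mu_C(\emptyset) \tag{3}$$
for every $\gamma=(v_0,\dots,v_\ell)\in\mathcal P$ and every $C\subseteq N$ with $|C|\le p$. These inequalities then hold for every path, by applying them to its longest prefix in $\mathcal P$.

Any $T\subseteq N$ with $|T|\le q$ gives a feasible point of value $\tilde\Delta(T)$: let $\mu_C$ be the point mass at $T\cap C$, and let $y$ indicate the first-hit paths in $\mathcal P$. By Lemmas 1 and 2,
$$\max\Lambda\ge(1-\varepsilon)^5\Delta_q^*. \tag{4}$$

---

**Algorithm 1** Selecting at most $q$ seeds for a second product

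1. If $q<p/\varepsilon^2$, return a set of at most $q$ nodes that maximizes $\tilde\Delta$.
2. Solve the linear program. Call $v\in N$ *large* if $x_v\ge\varepsilon^4$, and *small* otherwise.
3. Draw a graph $F$ with the distribution of $G'$. Link each large node to the next large node on its walk in $F$, if there is one.
4. Delete a set $Z$ of at most $\varepsilon q$ large nodes so that every remaining weak component of the link graph has at most $p$ nodes (Lemma 3). The *blocks* are these components and the singletons of the small nodes.
5. Draw $T_C\sim\mu_C$ independently for each block $C$. Put $T=Z\cup\bigcup_CT_C$.
6. Return $\hat T=T$ if $|T|\le q$. Otherwise return a uniformly random $q$-subset $\hat T$ of $T$.

---

**Running Time of Algorithm 1.** Step 1 examines $n^{O(\varepsilon^{-7})}$ sets, and the linear program has size $(2n)^{O(p)}$. The running time is polynomial in the input length for fixed $\varepsilon$. We make no claim that it is practical.

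### 4.1 Analysis of Algorithm 1

We first justify Step 4.

**Lemma 3.** *The set $Z$ in Step 4 exists and can be found in polynomial time.*

*Proof.* There are $m\le q\varepsilon^{-4}$ large nodes. Each has at most one outgoing link, so each weak component has at most one cycle. Leave components with at most $p$ nodes untouched. From every other component that has a cycle, move one cycle node to $Z$. This takes at most $m/p$ nodes and turns these components into rooted forests.

While some subtree has more than $p$ nodes, choose a minimal such subtree, move its root to $Z$, and set the rest of it aside. The part set aside has components of size at most $p$. This happens at most $m/p$ times, so $|Z|\le2m/p\le\varepsilon q$. ∎

The next inequality determines our constant.

**Lemma 4.** *Let $1\ge W_0\ge\dots\ge W_\ell>0$, and let $y_0,\dots,y_\ell\ge0$ have sum at most one. Then*
$$\sum_{i<j}y_iy_jW_j\Big(1-\frac{W_j}{W_i}\Big)\le\kappa\sum_jy_jW_j .$$

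*Proof.* Put $\tau_j=-\ln W_j$ and
$$z(\tau)=\sum_{i:\,\tau_i\le\tau}y_i\,(1-e^{\tau_i-\tau}).$$
This function is continuous and piecewise smooth, with $z(0)=0$ and $0\le z\le1$. Away from the points $\tau_i$ we have $z+z'=\sum_{\tau_i\le\tau}y_i\le1$.

The right side of the claim minus the left side is $I=\sum_jy_je^{-\tau_j}(\kappa-z(\tau_j))$. Write $e^{-\tau_j}(\kappa-z(\tau_j))$ as the integral of $e^{-\tau}(\kappa-z+z')$ over $[\tau_j,\infty)$. Since $\int_0^\infty e^{-\tau}z'=\int_0^\infty e^{-\tau}z$, we get
$$I=\int_0^\infty e^{-\tau}(z+z')(\kappa-z+z')\,d\tau=\int_0^\infty e^{-\tau}\big(z'^2-z^2+2\kappa z\big)\,d\tau .$$
For any $\Phi\in C^1[0,1]$ with $\Phi(0)=0$, the derivative of $e^{-\tau}\Phi(z(\tau))$ integrates to zero. Hence $I=\int_0^\infty e^{-\tau}J\,d\tau$, where
$$J=z'^2-\Phi'(z)z'+\Phi(z)-z^2+2\kappa z .$$
It suffices to choose $\Phi$ so that $J\ge0$.

For $0\le s\le s^*=4\pi/(3\sqrt3)$, define
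$$\zeta(s)=\kappa-\kappa e^{s/2}\Big(\cos\tfrac{\sqrt3 s}{2}-\tfrac1{\sqrt3}\sin\tfrac{\sqrt3 s}{2}\Big).$$
Then $\zeta''-\zeta'+\zeta=\kappa$ and $\zeta(0)=\zeta'(0)=0$. Also $\zeta'(s)=\frac{2\kappa}{\sqrt3}e^{s/2}\sin\frac{\sqrt3s}{2}$ is positive on $(0,s^*]$. By the definition of $\kappa$,
$$\zeta'(s^*)=\kappa e^{s^*/2}=\frac{1-\kappa}{2},\qquad z^*:=\zeta(s^*)=\frac{1+\kappa}{2}.$$

Define $\Phi$ by $\Phi(0)=0$, by $\Phi'(\zeta(s))=2\zeta'(s)$ on $[0,z^*]$, and by $\Phi'=1-\kappa$ on $[z^*,1]$. This derivative is continuous. Furthermore,
$$\Phi(\zeta)=\zeta'^2+\zeta^2-2\kappa\zeta,$$
because both sides vanish at $s=0$ and have derivative $2\zeta'^2$ in $s$. Evaluating at $s^*$ shows that $\Phi(z)=(1-\kappa)z-\kappa$ for $z\ge z^*$. There are two cases.

*Case 1 ($z\le z^*$):* Write $z=\zeta(s)$. Then $J=(z'-\zeta'(s))^2\ge0$.

*Case 2 ($z>z^*$):* Here $J=(1-z-z')(z-z'-\kappa)$. The first factor is nonnegative. The second is at least $2z-1-\kappa>0$, since $z'\le1-z$. ∎

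**Lemma 5.** *For any feasible point of the linear program, the set $T$ produced by Steps 3–5 satisfies $\mathbb E\,\Delta(T)\ge(\beta-2\varepsilon)\Lambda(y)$.*

*Proof.* Fix a path $\gamma=(v_0,\dots,v_\ell)$. Write $y_j=y_{\gamma_j}$ and $W_j=w(\gamma_j)$. For $i<j$, let $E_{ij}$ be the event that $v_i$ and $v_j$ are both large and $F$ contains the part of $\gamma$ between them. We claim that
$$\Pr[T\text{ meets }\gamma\mid F]\ge\sum_jy_j-\sum_{i<j}y_iy_j\,(1-\mathbf 1_{E_{ij}}). \tag{5}$$

If $\gamma$ meets $Z$, the left side is one and (3) proves the claim. Otherwise put $Y_C=\sum_{v_i\in C}y_i$ for each block $C$. By consistency and (3) applied to $C\cap\gamma$, the set $T_C$ meets $\gamma$ with probability at least $Y_C$. Independence and the Bonferroni inequality give
$$\Pr[T\text{ meets }\gamma\mid F]\ge1-\prod_C(1-Y_C)\ge\sum_CY_C-\sum_{\{C,C'\}}Y_CY_{C'},$$
where the last sum is over unordered pairs of distinct blocks. If $E_{ij}$ holds, the successive large nodes from $v_i$ to $v_j$ are linked, and none lies in $Z$. So $v_i$ and $v_j$ lie in one block. This proves (5).

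Put $d_{ij}=1-\Pr[E_{ij}]$. It equals $1-W_j/W_i$ if both nodes are large, and it equals one otherwise.

Now evaluate $\Delta(T)$ using graphs $G',G''$ drawn independently of the algorithm. Let $\gamma$ be the walk from $v_0$ in $G'$. Given $\gamma$, the walk in $G''$ is a prefix of $\gamma$, and it contains $v_j$ with probability $W_j$. Apply (5) to this prefix and average:
$$\mathbb E\,\Delta(T)\ge\sum_{v_0}\mathbb E_\gamma\Big[\sum_jW_jy_j-\sum_{i<j}W_jy_iy_jd_{ij}\Big]. \tag{6}$$
The first terms add up to $\Lambda(y)$, because a prefix of weight $W_j$ occurs in $G'$ with probability $W_j$.

It remains to bound the subtracted sum for a fixed $\gamma$. Only pairs of nodes of $N$ contribute. By Lemma 4, the pairs of large nodes contribute at most $\kappa\sum_jW_jy_j$.

Consider a pair containing a small node. By (3) for singletons, $y_iy_j\le\varepsilon^4$, so $y_iy_j\le\varepsilon^2\sqrt{y_iy_j}$. If $v_j$ is the $m$-th node of $N$ after $v_i$ on $\gamma$, Lemma 2(a) gives $W_j\le(1-\varepsilon)^mW_i$. Therefore
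$$W_jy_iy_j\le\varepsilon^2(1-\varepsilon)^{m/2}\sqrt{W_iy_iW_jy_j}\le\tfrac{\varepsilon^2}{2}(1-\varepsilon)^{m/2}(W_iy_i+W_jy_j).$$
For each $m$, an index belongs to at most two such pairs. Since $\sum_{m\ge1}(1-\varepsilon)^{m/2}\le2/\varepsilon$, these pairs contribute at most $2\varepsilon\sum_jW_jy_j$. Substituting both bounds in (6) proves the lemma. ∎

**Lemma 6.** *Algorithm 1 returns at most $q$ nodes whose expected spread $\Delta$ is at least $(\beta-9\varepsilon)\Delta_q^*$.*

*Proof.* If the algorithm stops in Step 1, use Lemma 1. So let $q\ge p/\varepsilon^2$. Given $F$, the sum $\sum_C|T_C|$ has mean at most $q$. Its terms are independent and lie in $[0,p]$, so its variance is at most $pq$. Thus
$$\mathbb E\,(|T|-q)_+\le\varepsilon q+\sqrt{pq}\le2\varepsilon q .$$

Fix $T$ with $|T|>q$. A walk that meets $T$ meets $\hat T$ with probability at least $q/|T|$. Hence
$$\Delta(T)-\mathbb E[\Delta(\hat T)\mid T]\le\Big(\frac{|T|}{q}-1\Big)\mathbb E[\Delta(\hat T)\mid T]\le\Big(\frac{|T|}{q}-1\Big)\Delta_q^* .$$
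Step 6 therefore loses at most $2\varepsilon\Delta_q^*$ in expectation. By Lemma 5 and (4),
$$\mathbb E\,\Delta(\hat T)\ge\big((\beta-2\varepsilon)(1-\varepsilon)^5-2\varepsilon\big)\Delta_q^*\ge(\beta-9\varepsilon)\Delta_q^*. \qquad ∎$$

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for the live-edge version of B-IMCP that returns a feasible solution $\hat X$ such that, with probability at least $1-\varepsilon$,*
$$\sigma(\hat X)\ge(1-1/e-\varepsilon)R_1(X)+(\beta-\varepsilon)R_2(X)\quad\text{for every feasible }X.$$

*Proof.* For each $q\in\{1,\dots,n\}$, the greedy algorithm of [2] finds, with high probability, a set $S_q$ of at most $q$ nodes with $\Gamma(S_q)\ge(1-1/e-\varepsilon)\max_{|S|\le q}\Gamma(S)$.

The output of Algorithm 1 never has spread above $\Delta_q^*$. By Lemma 6, its spread is therefore at least $(\beta-10\varepsilon)\Delta_q^*$ with probability at least $\varepsilon$. Repeat the algorithm and keep the set $T_q$ with the largest $\tilde\Delta$. With high probability, $\Delta(T_q)\ge(\beta-11\varepsilon)\Delta_q^*$. Estimate all the values $\Gamma(S_q)$ and $\Delta(T_q)$ within a factor $1\pm\varepsilon$. Polynomially many repetitions make the total failure probability at most $\varepsilon$.

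The multiple-choice knapsack problem asks for at most one item from each of several classes, with maximum total profit and total cost at most $B$. It has a fully polynomial approximation scheme [23]. Create one class for each of the $2t$ products, with one item for each $q$. For the first product of pair $k$, item $q$ has cost $qc_k^1$ and profit equal to the estimate of $b_k^1\Gamma(S_q)$. For the second product, use $qc_k^2$ and the estimate of $b_k^2\Delta(T_q)$. Return the seed sets of a $(1-\varepsilon)$-optimal selection.

The sizes of the seed sets in any feasible $X$ define a feasible selection. Comparing with it proves the inequality with $O(\varepsilon)$ in place of $\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

Unlike (1), the two factors in Theorem 1 do not depend on the costs or the budget. By Proposition 1, a deterministic algorithm cannot bring the second factor arbitrarily close to one unless P = NP.

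### 4.2 Bundled Seeds

The formula for $\Delta$ counts a seed of the second product whether or not it owns the first. Call a solution *bundled* if $S_2^k\subseteq S_1^k$ for all $k$, as in Example 1 of [1]. Since $G''\subseteq G'$, every node counted by $\Delta$ then owns the first product. The two seed sets can no longer be chosen separately, but the guarantee is unchanged.

**Theorem 2.** *Theorem 1 also holds when both $\hat X$ and $X$ are required to be bundled.*

*Proof.* Fix a pair of products, omit its index, and fix $q,q'\in\{0,\dots,n\}$. For $|T|\le q$ and $|U|\le q'$, the bundled seeds $(T\cup U,T)$ cost at most $(c^1+c^2)q+c^1q'$. Put
$$f(T,U)=b^1\Gamma(T\cup U)+b^2\Delta(T),\qquad g(T,U)=(1-1/e)\,b^1\Gamma(T\cup U)+\beta\,b^2\Delta(T).$$
Their maxima satisfy $f^*\le2g^*$. It suffices to find such $T,U$ with $\mathbb Ef(T,U)\ge g^*-O(\varepsilon)f^*$. Repetition and the knapsack step then finish the proof as before, with one class for each pair and one item for each $(q,q')$.

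If $q<p/\varepsilon^2$, try every $T$, choose $U$ greedily for the monotone submodular function $U\mapsto\Gamma(T\cup U)$, and keep the pair with the best estimated value. Now let $q\ge p/\varepsilon^2$.

Sample $K=\lceil n^3/\varepsilon^3\rceil$ walks from uniform starting nodes in independent copies of $G'$. Let $\tilde\Gamma(S)$ be $n/K$ times the number of samples that meet $S$. By Hoeffding's inequality and a union bound, $|\tilde\Gamma(S)-\Gamma(S)|\le\varepsilon\Gamma(S)$ for all $S$, except with probability $2^{n+1}e^{-2n/\varepsilon}\le\varepsilon$. Condition on this event.

Extend the linear program by variables $u_v\ge0$ for $v\in V$, with $\sum_vu_v=q'$. For each sample $Q$, add variables $r_{Q,v}\ge0$ for $v\in Q\cap N$ and $h_Q\in[0,1]$. Require
$$\sum_{v\in C}r_{Q,v}\le1-\mu_C(\emptyset)\quad(C\subseteq Q\cap N,\ |C|\le p),\qquad h_Q\le\sum_{v\in Q\cap N}r_{Q,v}+\sum_{v\in Q}u_v .$$
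The new objective is
$$(1-1/e)\,b^1\frac nK\sum_Qh_Q+\beta\,b^2\Lambda(y).$$

Let $(T^*,U^*)$ maximize $g$. Encode $\pi(T^*)$ by $\mu$ and $y$ as before, let $r_{Q,\cdot}$ indicate the first node of $\pi(T^*)$ on $Q$, and take $u\ge\mathbf 1_{U^*}$. Then $h_Q=1$ is allowed whenever $Q$ meets $\pi(T^*)\cup U^*$. By Lemmas 1 and 2, the optimum is at least $(1-\varepsilon)^5g^*$.

Round an optimal point to $T$ by Steps 3–5. Independently, let $U$ consist of $q'$ independent draws from $u/q'$, with $U=\emptyset$ if $q'=0$. Given $F$, a sample $Q$ that meets $Z$ is certainly hit. Any other sample is missed by $T\cup U$ with probability at most
$$\prod_{\text{blocks }C}\Big(1-\sum_{v\in C\cap Q}r_{Q,v}\Big)\cdot\exp\Big(-\sum_{v\in Q}u_v\Big)\le e^{-h_Q}.$$
So $Q$ is hit with probability at least $(1-1/e)h_Q$. Together with Lemma 5, this gives $\mathbb Ef(T,U)\ge(1-O(\varepsilon))g^*$.

Finally, apply Step 6 to $T$. If $|T|>q$, a walk that meets $T\cup U$ still meets $\hat T\cup U$ with probability at least $q/|T|$. The calculation in Lemma 6 thus applies to $f(\cdot,U)$ and bounds the expected loss by $2\varepsilon f^*$. ∎

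## 5 The Threshold Version of the B-IMCP Problem

We now turn to the dynamics in Section 3.1 of [1], with parameter $a\in(0,1)$. For each pair of products, every node $v$ has thresholds $\theta_v$ uniform on $[0,1]$ and $\theta'_v$ uniform on $[0,a]$. We take all thresholds to be independent.

Given seed sets $S$ and $T$, the owners of the first product form the smallest set $A\supseteq S$ that contains every $v$ with $\sum_{u\in A}w_{uv}\ge\theta_v$. The owners of the second form the smallest set $A'\supseteq T\cap A$ that contains every $v\in A$ with $\sum_{u\in A'}w_{uv}\ge\theta'_v$. The pair earns $b^1\mathbb E|A|+b^2\mathbb E|A'|$. Cross-sales now depend on both seed sets, and (1) fails.

**Example 1.** Take one pair with unit costs, $B=2$, $b^1=1$ and $b^2=\rho$. The network consists of two disjoint out-stars. The first has center $u$ and $s(s+1)$ arcs of weight $1/s$. The second has center $v$ and $s$ arcs of weight one.

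A second-product seed alone earns nothing, so greedy first gives the first product to $u$ and earns $s+2$. A second-product seed now adds at most $\rho(1+2/a)$. For large $s$, greedy therefore gives the first product to $v$ and ends with $2s+3$. Giving both products to $v$ earns $(1+\rho)(s+1)$. The quotient tends to $2/(1+\rho)$, which for $\rho>4$ is below the value $2/5$ of (1).

The next theorem shows that no efficient algorithm avoids this dependence on $\rho$.

**Theorem 3.** *Fix rationals $a\in(0,1)$, $\rho>0$ and $\varepsilon>0$. Consider the threshold version with $b_k^2\le\rho b_k^1$ for all $k$.*

*(a) The ratio $(1-1/e-\varepsilon)/(1+\rho)$ is attainable in randomized polynomial time.*

*(b) A polynomial-time algorithm with ratio $1/(1+\rho)+\varepsilon$ implies P = NP, or NP = RP if the algorithm is randomized. This holds even for one pair of products with unit costs.*

*Proof.* Since $A'\subseteq A$, the revenue of $X$ lies between $R_1(X)$ and $(1+\rho)R_1(X)$. Maximizing $R_1$ within $1-1/e-\varepsilon$ proves (a).

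For (b), let $G_0$ be a graph with $\nu$ vertices, none isolated. We ask whether it has a vertex cover of size at most $h$, where $1\le h<\nu$. We may assume that $\nu$ is large in terms of $a,\rho,\varepsilon$, and $o(1)$ refers to $\nu\to\infty$. Put
$$M=\nu^9,\quad D=\nu^5,\quad \delta=\nu^{-4}/4,\quad \eta=\nu^{-15},\quad n_0=\nu^{10}.$$
Then $a(1+2\delta)\le1$, $D\eta\le a\delta$ and $\eta\le a\delta/(2n_0)$.

*Construction.* Layer $L_0$ consists of $M$ disjoint copies of $G_0$ and has $n_0$ nodes. Each edge becomes two arcs, and an arc into $v$ has weight $1/\deg v$. Layers $L_1,\dots,L_{D-1}$ have $\nu^{40}$ nodes each, and $L_D$ has $\nu^{46}$ nodes. Every node of $L_j$ has an arc of weight $\lambda_j/|L_j|$ to every node of $L_{j+1}$, where $\lambda_0=a(1+2\delta)$ and $\lambda_j=1$ for $j\ge1$. Take unit costs, $b^1=1$, $b^2=\rho$ and $B=Mh+1\le\nu^{10}$.

*Concentration.* Fix feasible seed sets $S,T$. Let $f_j$ and $g_j$ be the fractions of $L_j$ that own the first and the second product. Given the earlier layers, the nodes of $L_{j+1}$ act independently. A node that is not a seed buys the first product with probability $\lambda_jf_j$, and the second with probability $\lambda_jf_j\min\{1,\lambda_jg_j/a\}$.

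Seeds make up at most a fraction $\nu^{-30}\le\eta/2$ of $L_{j+1}$. By Chebyshev's inequality, each of $f_{j+1}$ and $g_{j+1}$ deviates from its conditional mean by more than $\eta/2$ with probability at most $\nu^{-10}$. So with probability $1-o(1)$, for all $j<D$,
$$|f_{j+1}-\lambda_jf_j|\le\eta,\qquad \big|g_{j+1}-\lambda_jf_j\min\{1,\lambda_jg_j/a\}\big|\le\eta. \tag{7}$$
The last layer contains almost all nodes. The expected revenue divided by $\nu^{46}$ is therefore $\mathbb E[f_D+\rho g_D]+o(1)$.

*Case 1 (a cover of size at most $h$ exists).* Let $S$ consist of this cover in every copy, and let $T$ be one node of $S$. Then $f_0=1$ and $g_0\ge1/n_0$. Under (7), we have $f_j\ge\lambda_0-D\eta\ge a(1+\delta)$ for all $j\ge1$, and $g_1\ge\lambda_0/n_0-\eta\ge a/n_0$. By induction on $j\ge1$, we have $g_j\ge a/n_0$ and
$$g_{j+1}\ge(1+\delta)\min\{a,g_j\}-\eta\ge(1+\delta/2)\min\{a,g_j\}.$$
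Since $(1+\delta/2)^{D-1}\ge n_0$, it follows that $g_D\ge a$. The optimum is thus at least $(a(1+\rho)-o(1))\nu^{46}$.

*Case 2 (in no copy does $S$ form a cover of size at most $h$).* Under (7), $f_D\le\lambda_0+D\eta=a+o(1)$. If $T$ is empty, then $g_D=0$ almost surely.

Otherwise $|S|\le Mh$. At least $M/(h+1)\ge M/\nu$ copies then contain at most $h$ nodes of $S$, and each of these has an uncovered edge. With probability at least $\nu^{-2}$, each endpoint $v$ of that edge has $\theta_v>1-1/\deg v$, and then neither endpoint buys the first product. Hence $\mathbb E[1-f_0]\ge2\nu^{-4}$. The $M$ copies are independent, so Chebyshev's inequality gives $f_0\le1-4\delta$ with probability $1-o(1)$.

On this event and under (7), for $j\ge1$,
$$f_j\le a(1+2\delta)(1-4\delta)+a\delta\le a(1-\delta),\qquad g_{j+1}\le(1-\delta)g_j+\eta .$$
Thus $g_D\le(1-\delta)^{D-1}+\eta/\delta=o(1)$. The expected revenue is at most $(a+o(1))\nu^{46}$, uniformly over all solutions in this case.

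If a cover of size at most $h$ exists, a solution with ratio $1/(1+\rho)+\varepsilon$ earns more than Case 2 allows. It therefore displays such a cover in some copy, which can be checked in polynomial time. ∎

## 6 Conclusions and Future Work

For the live-edge objective of [1], we raised the factor on the cross-sell revenue from $1-1/e$ to $0.870$ and kept $1-1/e-\varepsilon$ on the first-product revenue, with or without bundling. For the threshold version, we located the best ratio between $(1-1/e)/(1+\rho)$ and $1/(1+\rho)$, assuming NP ≠ RP.

Three questions remain. First, we do not know the best factor for $\Delta$. Our analysis discards the higher-order terms in (5), so $\beta$ may be improvable. Second, it would be useful to beat $1-1/e$ for $\Delta$ with a fast combinatorial algorithm. Third, it is natural to ask which restrictions on the network allow a ratio independent of the benefits in the threshold version.
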